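# Learning Conformal Scores on the Calibration Set: Exact Coverage and Near-Optimal Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive conformal prediction (ICP) has an exact coverage law when its score function is fixed before calibration. Tuning the score on the calibration data generally destroys this law. PAC-Bayes certificates permit such tuning, but give up coverage of order $\sqrt{\mathrm{KL}/N}$. We show that this loss can be avoided. For any family of scores and any prior over it, we learn a randomized score from $N$ examples such that ICP on the same $N$ examples has exactly the Beta coverage law of a fixed score, at all levels simultaneously. The resulting sets are within a factor $1+\eta$ of the size achieved by any posterior, even one optimized on the calibration data, after a shift of $\tilde O((1+\mathrm{KL})/(\eta N))$ in the level. An additive size error of the same form vanishes with the number of unlabeled inputs used to measure size. We assume nothing about the data distribution, and no boundedness, smoothness or convexity of the scores. A lower bound shows that this trade-off is optimal up to logarithms, and that no method which outputs a posterior over the original scores can attain it.

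## 1 Introduction

A prediction set is useful for decision making when it reliably contains the true label and is small enough to act on. ICP supplies the first property. For a fixed continuous score, the miscoverage of the calibrated set follows a known Beta distribution, which gives a tight probably approximately correct (PAC) guarantee (Vovk, 2012). The second property, called efficiency, depends on the score, so one would like to learn the score from data.

The usual approach divides the labeled data between learning and calibration. Sharma et al. (2023) asked whether one sample can serve both purposes, and gave a PAC-Bayes method that does so. Its certificate weakens as the posterior moves away from the prior. Even without learning it falls short of the Beta guarantee, a gap that they list as a limitation. This leaves two questions. Can one learn on the calibration set and keep the exact guarantee? How efficient can the resulting sets be?

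We answer both with a learner that carves the prediction set from the outside in. It learns from an example only after that example has been excluded. This restriction preserves the exact coverage law, and our main result is that it costs only logarithmic factors in statistical efficiency.

**Contributions:**

1. We construct a score from the calibration set for which ICP on that same set has exactly the coverage law of a fixed score (Theorem 1). The certificate contains no complexity term.
2. We prove that this score competes with all posteriors and all levels at once, on every dataset (Theorem 2). If sets may be larger by a factor $1+\eta$, the shift in level is of order $\mathrm{KL}/(\eta N)$ up to logarithms, in place of $\sqrt{\mathrm{KL}/N}$.
3. We prove a matching lower bound for all procedures. We also show that posteriors over the original scores can be forced to lose $\sqrt{\mathrm{KL}/N}$, however they are certified (Theorem 3).

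## 2 Background: Inductive Conformal Prediction

Let $z_1,\dots,z_N$ be i.i.d. examples from a distribution $\mathcal D$ on $\mathcal Z=\mathcal X\times\mathcal Y$. Set sizes are measured by a probability measure $\mu$ on $\mathcal Y$, such as normalized cardinality or volume. Put $\nu=\mathcal D_{\mathcal X}\times\mu$.

Like PAC-Bayes predictors, our predictors are randomized. We represent one by a measurable set $C\subseteq\Omega:=\mathcal Z\times[0,1)^2$. At input $x$ it draws independent uniform *marks* $u,\xi$ and returns $\{y:(x,y,u,\xi)\in C\}$. Write $\bar{\mathcal D}$ and $\bar\nu$ for the products of $\mathcal D$ and $\nu$ with the law of the marks. Miscoverage and expected size are

$$\mathcal L_{\rm cov}(C)=1-\bar{\mathcal D}(C),\qquad \mathcal L_{\rm eff}(C)=\bar\nu(C).$$

Give each example its own marks, $\omega_i=(z_i,u_i,\xi_i)$. For a conformity score $S:\Omega\to\mathbb R$, let $S_{(k)}$ be the $k$-th smallest of $S(\omega_1),\dots,S(\omega_N)$. ICP with index $k$ returns

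$$C_k=\{\omega:S(\omega)\ge S_{(k)}\}.\tag{1}$$

If $S$ is fixed in advance and has a continuous distribution, then $\mathcal L_{\rm cov}(C_k)\sim\mathrm{Beta}(k,N+1-k)$. The largest index that guarantees miscoverage at most $\alpha$ with probability $1-\delta$ is therefore

$$k_{\alpha,\delta}=\max\{k:\ \mathbb P(\mathrm{Bin}(N,\alpha)<k)\le\delta\},\tag{2}$$

with $C_0=\Omega$. This is the guarantee of Vovk (2012, Prop. 2b).

**Benchmarks.** We are given a jointly measurable family of real nonconformity scores $s(z;\theta)$ and a data-independent prior $P$ over $\theta$. A *benchmark* is a distribution $\Pi$ over pairs $(\theta,\tau)$ with $\tau\in[-\infty,\infty]$. It predicts with the random set $\{z:s(z;\theta)\le\tau\}$. We write $Q$ for its $\theta$-marginal, and

$$\mathrm{miss}(\Pi)=\mathbb E_\Pi\,\#\{i:s(z_i;\theta)>\tau\},\qquad \mathcal L_{\rm eff}(\Pi)=\mathbb E_\Pi\,\nu\{z:s(z;\theta)\le\tau\}.$$

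The predictor of Sharma et al. draws $\theta\sim Q$ and runs ICP with some index $k'$. We denote this benchmark by $\Pi_{Q,k'}$. It has $\mathrm{miss}(\Pi_{Q,k'})\le k'-1$.

**Reference points.** The learner accesses $\nu$ through $3M$ i.i.d. draws that are independent of the calibration set. Each is an unlabeled input paired with a synthetic label from $\mu$. When there is no input, as in learning a region for residual vectors, these draws require no data.

## 3 Related Work

**Learning score functions.** Stutz et al. (2022) optimize efficiency and then recalibrate on held-out data. Scott and Nowak (2006), Yang and Kuchibhotla (2021), Bai et al. (2022) and Gao et al. (2025) compare with the best member of a class by uniform convergence. This shifts the coverage level by the square root of complexity divided by sample size. Full conformal prediction and jackknife+ reuse data, but need not have PAC coverage (Bian and Barber, 2023).

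**PAC-Bayes certificates.** The constraint of Sharma et al. (2023) forces $(k'-1)/(N-1)$ below $\alpha$ by at least $\sqrt{\alpha(1-\alpha)\mathrm{KL}(Q\Vert P)/N}$. Foong et al. (2021) show that the generic PAC-Bayes theorem cannot recover the binomial tail bound even when $Q=P$.

**Exact laws from sequential removal.** Adaptively removing extreme points preserves the Beta law. This is the classical theory of statistically equivalent blocks (Tukey, 1947; Fraser, 1951; Kemperman, 1956), and our Lemma 1 is a version of it. Related ideas underlie interactive multiple testing (Lei and Fithian, 2018) and constraint removal in scenario optimization (Campi and Garatti, 2011; Romao et al., 2023). Lützow et al. (2026) use the latter to optimize and calibrate without a split. They obtain Beta-type bounds for convex programs and a posteriori bounds for non-convex ones. To our knowledge, no removal rule was known to be nearly optimal in efficiency against a general score family. Constructing one is our main task.

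**Online learning.** Our rule draws on several existing ideas:

- Predictions are chosen to keep a total weight from growing, as in defensive forecasting (Vovk et al., 2005).
- The conditions we enforce resemble multicalibration and its use in omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022).
- Feedback is one-sided, as in apple tasting (Helmbold et al., 2000). We handle it by a form of implicit exploration (Neu, 2015).
- We use experts that start at different times (Freund et al., 1997), and synthetic points to measure volume (Steinwart et al., 2005).

## 4 Guarantees for a Score Learned on the Calibration Set

Fix $N,M\ge2$ and $\eta\in(0,1]$. Let $\hat S$ be the score returned by Algorithm 1 in Section 5. Let $\hat C_k$ be the sets (1) obtained by calibrating $\hat S$ on the marked examples from which it was learned. All proofs are in Appendix A.

We begin with coverage.

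**Theorem 1 (Exact coverage law).** *For every $\mathcal D$, score family and prior, the vector $(\mathcal L_{\rm cov}(\hat C_1),\dots,\mathcal L_{\rm cov}(\hat C_N))$ is distributed as the order statistics of $N$ independent uniform variables. In particular,*

$$\mathcal L_{\rm cov}(\hat C_k)\sim\mathrm{Beta}(k,N+1-k).$$

Thus the index (2) is valid with the full sample size, whatever the complexity of the family. A learner that ignored the data would also have this property. The next theorem shows that ours nearly matches direct optimization on the calibration set.

**Theorem 2 (Efficiency against all posteriors).** *There is an absolute constant $c_0\ge1$ with the following property. For $\delta\in(0,1)$, put $\Lambda=\log(NM/\eta)$ and*

$$\mathcal E(Q)=\frac{c_0\Lambda}{\eta}\Big(\mathrm{KL}(Q\Vert P)+\Lambda+\log\frac1\delta\Big).$$

*Fix any $z_1,\dots,z_N$. With probability at least $1-\delta$ over the reference points and the algorithm's randomness, for all $k\in\{1,\dots,N\}$ and all benchmarks $\Pi$,*

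$$k>\mathrm{miss}(\Pi)+\mathcal E(Q)\quad\Longrightarrow\quad \mathcal L_{\rm eff}(\hat C_k)\le(1+\eta)\,\mathcal L_{\rm eff}(\Pi)+\frac{\mathcal E(Q)}{M}.\tag{3}$$

The benchmark is judged by its misses on the calibration set. It may be overfitted and need not have valid coverage itself.

**Corollary 2.1 (PAC guarantee).** *Let $\alpha\in(0,1)$ and $\hat C=\hat C_{k_{\alpha,\delta}}$. Then $\mathcal L_{\rm cov}(\hat C)\le\alpha$ with probability at least $1-\delta$. Moreover:*

*(a) With probability at least $1-\delta$, $\hat C$ satisfies the size bound in (3) against every $\Pi_{Q,k'}$ with $1\le k'\le k_{\alpha,\delta}-\mathcal E(Q)$.*

*(b) Let $\Pi$ be a fixed benchmark whose miscoverage under $\mathcal D$ is at most*

$$\alpha-3\sqrt{\frac{\alpha\log(1/\delta)}{N}}-\frac{2\mathcal E(Q)}{N}.$$

*With probability at least $1-2\delta$, $\hat C$ satisfies the size bound in (3) against $\Pi$.*

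For fixed $\alpha$ and $\delta<1/2$, even a fixed score must use an index of order $\sqrt N$ below $\alpha N$. If $\mathrm{KL}=o(\sqrt N/\log N)$ and $M$ is polynomial in $N$, we can let $\eta\to0$ while keeping $\mathcal E(Q)=o(\sqrt N)$. The shift due to learning is then negligible next to the shift due to calibration.

The factor $1+\eta$ can also be exchanged for coverage. Modify $\Pi$ by setting $\tau=-\infty$ with probability $\eta/(1+\eta)$. This divides its size by $1+\eta$ and adds at most $\eta$ to its miscoverage. For a budget $\mathrm{KL}\le d$ with $d\ge1$, a suitable choice of $\eta$ then recovers the usual shift $\tilde O(\sqrt{d/N})$ with no multiplicative loss. Both regimes are necessary.

**Theorem 3 (Lower bounds).** *Let $\alpha\in(0,1/2]$ and let $d$ be an integer with $1\le d\le\alpha N$. There is a problem with a single input and $2^d$ scores taking values in $\{0,1\}$, whose zero sets $h_\sigma$ all have size $v=1/(400N)$, with the following property.*

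*Let $\varepsilon\ge0$. Suppose that a procedure knows $\mu$ and receives $N$ examples. Suppose that whenever some $h_\sigma$ has miscoverage at most $\alpha-\varepsilon$, the procedure achieves $\mathcal L_{\rm cov}\le\alpha$ and $\mathcal L_{\rm eff}\le(1+\eta)v$ with probability at least $3/4$. Then, for an absolute constant $c>0$:*

*(a) If $\eta\le1/32$, then $\varepsilon\ge c\min\{d/(\eta N),\sqrt{\alpha d/N}\}$.*

*(b) If $\eta\le1$ and the output is always a benchmark, then $\varepsilon\ge c\sqrt{\alpha d/N}$.*

Under the uniform prior, every posterior here has $\mathrm{KL}\le d\log2$. Reference points are free, and $M$ polynomial in $N/\eta$ makes the additive term in (3) negligible relative to $\eta v$.

For large $d\le\eta^2N/2$, take $\alpha=d/(\eta^2N)$. The calibration term in Corollary 2.1(b) is then only of order $\sqrt d/(\eta N)$. Part (a) therefore shows that the order $\mathrm{KL}/\eta$ of $\mathcal E$ is optimal up to logarithms.

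Part (b) separates our learner from every method that returns a posterior with calibrated thresholds. For fixed $\alpha,\eta$ and $d\approx\sqrt N$, such methods need a shift of order $N^{-1/4}$, whereas ours needs $\tilde O(N^{-1/2})$.

## 5 Algorithmic Implementation

### 5.1 Guaranteeing coverage by learning from discarded points

Consider a measurable rule that maps a finite set $T\subset\Omega$ with distinct $u$-marks to a score $S^T$. We call the rule *non-anticipating* if the following hold.

1. $S^T(z,u,\xi)-u$ is always an integer.
2. If $T'\subseteq T$ contains every point of $T$ with $S^T<t$, then $S^T$ and $S^{T'}$ agree at every $\omega\in\Omega$ where either is at most $t$.

The first condition rules out ties. The second says that the scores up to $t$ depend only on examples scoring below $t$. Lemma 1 shows that every such rule has the law in Theorem 1.

Our rule discards $\Omega$ in levels. It constructs functions

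$$1/N\equiv\rho_0(z,u)\le\rho_1(z,u)\le\dots\le\rho_J(z,u)\le\rho_{J+1}(z,u)\equiv1.$$

The *level* and score of $\omega=(z,u,\xi)$ are

$$\ell(\omega)=\min\{j:\xi\le\rho_j(z,u)\},\qquad \hat S(\omega)=\ell(\omega)+u.\tag{4}$$

We treat $u$ as time. The function $\rho_j(\cdot,u)$ will depend only on examples of level at most $j$ and time less than $u$.

### 5.2 Optimizing efficiency by balancing two families of weights

Set

$$\gamma=\frac\eta8,\qquad \beta=\frac{\eta}{4(3+\log N)},\qquad J=\Big\lceil\frac{\log(NM)}\gamma\Big\rceil,\qquad \lambda_j=e^{\gamma j}.$$

The number $\lambda_j$ is a price, measured in calibration points per unit of size. Level $j$ aims to discard regions whose density of calibration points is below this price. We use step sizes $p_j=\min\{1,M/\lambda_j\}$ and $q_j=\min\{1,\lambda_j/M\}$, which satisfy $q_jM=p_j\lambda_j$.

The first $M$ reference points $z'_1,\dots,z'_M$ supply thresholds. For $\phi=(\theta,i)$, let $h_\phi$ be the indicator of $\{z:s(z;\theta)<s(z'_i;\theta)\}$ if $i\ge1$, and let $h_\phi\equiv1$ if $i=0$. Give $\phi$ the prior $\bar P=P\times\mathrm{Unif}\{0,\dots,M\}$.

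For $m\in\{1,\dots,J\}$ and $r\in\{0,\dots,M\}$, define

$$t_m=\tanh(\gamma m/2),\qquad f_{\phi,m}(z)=t_mh_\phi(z),\qquad g_{\phi,r}(z,u)=(1-h_\phi(z))\,\mathbf 1\{u\ge r/M\}.$$

Each level keeps positive weights $A(\phi,m)$ and $B(\phi,r)$. An $A$-weight grows if the part of $h_\phi$ being discarded is denser than the price. A $B$-weight grows if the retained region outside $h_\phi$ is sparser than the price. Retained examples cannot be used, so $B$ estimates their number from discarded ones.

Write $\langle\cdot\rangle$ for the average over $\phi\sim\bar P$ and uniform $m$ or $r$. Given the current weights, $\rho_j(z,u)$ is the smallest solution $\rho\in[\rho_{j-1}(z,u),1]$ of

$$\langle Af\rangle\,(\rho-\rho_{j-1})\,\frac{\rho+\beta(1-\rho)}{\rho}=\beta\,\langle Bg\rangle\,(1-\rho).\tag{5}$$

A solution exists because both sides are continuous and nonnegative, the left vanishes at $\rho_{j-1}$, and the right vanishes at $1$. Put

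$$\Delta_j=\rho_j-\rho_{j-1},\qquad \tilde\Delta_j=\Delta_j\,\frac{\rho_j+\beta(1-\rho_j)}{\rho_j},\qquad \kappa_j=\frac{\beta(1-\rho_j)}{\rho_j+\beta(1-\rho_j)}.$$

Note that $0\le\tilde\Delta_j\le1$ and $0\le\kappa_j<1$.

> **Algorithm 1: Learning a score on the calibration set**
>
> 1. Draw marks $(u_i,\xi_i)$ for the calibration examples.
> 2. Draw a Poisson process of rate $M$ on $[0,1)$. Attach the remaining $2M$ reference points to its arrivals in order, and ignore any further arrivals.
> 3. For $j=1,\dots,J$, set $A\equiv B\equiv1$ and sweep $u$ from $0$ to $1$. Define $\rho_j(\cdot,u)$ by (5), using the weights just before time $u$. Update as follows, with all functions evaluated at the arriving point.
>    - At a reference point, set $A\leftarrow A(1-q_j\tilde\Delta_jf)$ and $B\leftarrow B(1+q_j\beta(1-\rho_j)g)$.
>    - At a calibration point with $\xi\le\rho_j$, set $B\leftarrow B(1-p_j\kappa_jg)$. If also $\xi>\rho_{j-1}$, set $A\leftarrow A(1+p_jf)$.
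>    - At a calibration point with $\xi>\rho_j$, do nothing.
> 4. Return the score (4).

The difference $\tilde\Delta_j-\Delta_j\le\beta\Delta_j/\rho_j$ is the cost of one-sided feedback. Each level reuses the examples discarded by earlier levels, which is why the cumulative probability $\rho_j$ appears in the denominator. The costs then telescope:

$$\sum_{j=1}^J(\tilde\Delta_j-\Delta_j)\le\beta\sum_{j=1}^J\log\frac{\rho_j}{\rho_{j-1}}\le\beta\log N.\tag{6}$$

### 5.3 Practical considerations

**Computation.** After multiplication by $\rho$, equation (5) is quadratic. For a prior with finite support, the number of score evaluations and arithmetic operations is polynomial in the support size, $N$, $M$ and $1/\eta$. Approximating the averages in (5) leaves Theorem 1 intact as long as the rule remains non-anticipating.

**Unlabeled inputs.** Coverage does not depend on the reference points having the correct distribution. To compete with sets of size at least $v$, it suffices that $M\ge\mathcal E(Q)/(\eta v)$. For fixed $Q$, $\eta$ and $v$, this is polylogarithmic in $N$. If no unlabeled inputs are available, $3M$ labeled examples can be set aside to provide them.

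## 6 Conclusion

A score can be learned and calibrated on one labeled sample with no change to the coverage law of ICP. The complexity of the score family enters only the efficiency guarantee. There, the product of the shift in level and the relative increase in size is of order $\mathrm{KL}/N$, and this is optimal up to logarithms.

**Limitations.** The constants are not optimized, and we make no empirical claims about small samples. Our predictor is randomized and generally lies outside the original family. Theorem 3(b) shows that leaving the family is necessary. We treat expected set size under a finite measure, rather than general efficiency losses. Computing the averages in (5) may be intractable for large models.

**Future work.** It remains open whether the logarithmic factors can be removed, and whether Theorem 2 can be achieved using only an optimization oracle for the score family.

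## Appendix A: Proofs

We use three standard facts.

- **Donsker–Varadhan inequality.** If $F>0$ and $\log F$ is bounded, then $\mathbb E_Q\log F\le\mathrm{KL}(Q\Vert P)+\log\mathbb E_PF$.
- **Ville's inequality.** A nonnegative right-continuous supermartingale starting at $a$ ever exceeds $a/\delta$ with probability at most $\delta$.
- **Poisson exponential martingale.** For a Poisson process with intensity $M\,d\nu\,du$ and a bounded positive predictable function $\chi$, the following is a martingale in $w$:
$$\prod_{(z,u):\,u\le w}\chi(z,u)\ \exp\Big(-M\int_0^w\!\!\int(\chi-1)\,d\nu\,du\Big).$$

### A.1 Coverage

**Lemma 1.** *Let $\omega_1,\dots,\omega_N$ be i.i.d. from $\bar{\mathcal D}$, and let $S$ be the score computed from them by a non-anticipating rule. Then the miscoverages of the sets (1) are jointly distributed as uniform order statistics.*

*Proof.* The $u$-marks are almost surely distinct, so the sample scores are too. Order the points as $\omega_{(1)},\dots,\omega_{(N)}$ by increasing score. For $0\le k<N$, let $S_k$ be the score that the rule computes from $\omega_{(1)},\dots,\omega_{(k)}$ alone.

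By condition 2, $S_k$ and $S$ agree wherever either is at most $S_{(k+1)}$. Hence $\omega_{(k+1)}$ is the unique minimizer of $S_k$ among the remaining points, and $S_k(\omega_{(k+1)})=S_{(k+1)}$. The ordering is thus generated sequentially, with each pick minimizing a function of the earlier picks. Also,

$$G_k:=\bigcap_{j<k}\{S_j>S_j(\omega_{(j+1)})\}=\{S>S_{(k)}\}\quad(k\ge1),\qquad G_0:=\Omega,$$

and $G_k$ is determined by the first $k$ picks.

Consider the event that the first $k$ picks have prescribed indices. It consists of a condition on those $k$ points, together with the requirement that every other point lie in $G_k$. Given the first $k$ picks and their indices, the other $N-k$ points are therefore i.i.d. from $\bar{\mathcal D}(\cdot\mid G_k)$.

Under this conditioning $S_k$ is a fixed function. Its distribution has no atoms, by condition 1. The probability integral transform shows that $\bar{\mathcal D}(G_{k+1})/\bar{\mathcal D}(G_k)$ is conditionally distributed as the maximum of $N-k$ independent uniforms.

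These are the transition laws of $1-U_{(k)}$, where $U_{(k)}$ are uniform order statistics. Finally, $\bar{\mathcal D}(C_k)=\bar{\mathcal D}(G_k)$, again by condition 1. ∎

**Proof of Theorem 1.** Condition on the reference points and their arrival times. Condition 1 follows from (4).

For condition 2, let $T'\subseteq T$ contain all points of $T$ with $S^T<t$. We claim that the runs on $T$ and $T'$ produce the same $\rho_j(\cdot,u)$ whenever $j+u\le t$. Induct on $j$, and within a level on the finitely many arrivals. Before time $u$, a point $(z,u',\xi)\in T$ changes the level-$j$ weights only if $\xi\le\rho_j(z,u')$. In that case its score is at most $j+u'<t$, so it belongs to $T'$. Each update factor depends only on the arriving point and the values of $\rho_{j-1}$ and $\rho_j$ there. The two runs therefore make identical updates, which proves the claim.

If either run gives a point $\omega$ the score $j+u\le t$, then $\rho_0,\dots,\rho_j$ agree at that point, so the other run gives it the same score. Lemma 1 now applies. ∎

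### A.2 Efficiency

We analyze the algorithm with an unlimited supply of reference points in step 2. It differs from Algorithm 1 with probability at most $\mathbb P(\mathrm{Poisson}(M)>2M)\le e^{-M/3}$. We may assume that this is at most $\delta/4$. Otherwise $M<3\log(4/\delta)\le\mathcal E(Q)$ for a suitable $c_0$, and (3) is trivial.

For a benchmark $\Pi$ with $\mathrm{KL}(Q\Vert P)<\infty$, put

$$K=\mathrm{KL}(Q\Vert P)+\log\frac{16J^2(M+1)^2}{\delta}.$$

Map $(\theta,\tau)$ to $\phi=(\theta,i)$, where $s(z'_i;\theta)$ is the smallest of the $M$ reference scores that exceeds $\tau$. Break ties by index, and take $i=0$ if there is none. Let $\bar Q$ be the image of $\Pi$, and put $h=\mathbb E_{\bar Q}h_\phi$. The set $h_\phi$ contains $\{s(\cdot;\theta)\le\tau\}$. Together with the chain rule for KL, this gives

$$\sum_i(1-h(z_i))\le\mathrm{miss}(\Pi),\qquad \mathrm{KL}(\bar Q\Vert\bar P)\le\mathrm{KL}(Q\Vert P)+\log(M+1).\tag{7}$$

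**Lemma 2.** *With probability at least $1-\delta/4$, every benchmark satisfies $\nu(h)\le\mathcal L_{\rm eff}(\Pi)+4K/M$.*

*Proof.* For fixed $\theta$, the $M$ reference scores cut the real line into at most $M+1$ open gaps. Let $G_\theta$ be the largest mass of a gap under the law of $s(z;\theta)$ with $z\sim\nu$. Then $\nu(h)\le\mathcal L_{\rm eff}(\Pi)+\mathbb E_QG_\theta$.

Each gap starts at $-\infty$ or at a reference score. Given this endpoint, its mass exceeds $x$ only if all other reference scores avoid a fixed interval of mass at least $x$. Hence $\mathbb P(G_\theta>x)\le(M+1)e^{-(M-1)x}$. Integration gives $\mathbb E e^{(M-1)G_\theta/2}\le M+2$.

Average over $P$ and apply Markov's inequality. With probability at least $1-\delta/4$, we have $\mathbb E_Pe^{(M-1)G_\theta/2}\le4(M+2)/\delta$. Donsker–Varadhan then gives $\mathbb E_QG_\theta\le2K/(M-1)\le4K/M$ for all $Q$. ∎

For a time interval $I$, define

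$$H_j(I)=\sum_{i:\,u_i\in I,\ \ell(\omega_i)=j}h(z_i),\qquad W_j(I)=\int_I\!\int h\,\tilde\Delta_j\,d\nu\,du,$$

$$U_j(I)=\sum_{i:\,u_i\in I,\ \ell(\omega_i)>j}(1-h(z_i)),\qquad V_j(I)=\int_I\!\int(1-h)(1-\rho_j)\,d\nu\,du.$$

A superscript $\phi$ denotes the same quantity with $h_\phi$ in place of $h$. Put $c_\beta=(1-\beta)/(1+\beta)$.

**Lemma 3.** *With probability at least $1-\delta/4$, the following hold for all benchmarks, all $j,m\in\{1,\dots,J\}$, all $r\in\{0,\dots,M\}$ and all $w\in[0,1]$:*

$$H_j([0,w))\le\lambda_{j+m}W_j([0,w))+\frac{2K(1+1/t_m)}{p_j},\tag{8}$$

$$U_j([r/M,w))\ge c_\beta\lambda_jV_j([r/M,w))-\frac{2K}{\beta p_j}.\tag{9}$$

*Proof.* Condition on all $z_i$, all $u_i$, and $z'_1,\dots,z'_M$. Use the filtration that reveals $\xi_i$ at time $u_i$ and each remaining reference point when it arrives. Every $\rho_j$ is predictable. Fix $j$, drop it from the notation, and write $t=t_m$.

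*The total weight is a martingale.* At a reference point, $\langle A\rangle+\langle B\rangle$ changes by

$$q\big(-\tilde\Delta\langle Af\rangle+\beta(1-\rho)\langle Bg\rangle\big),$$

which is zero by (5). At a calibration point, its conditional expected change is

$$p\big(\Delta\langle Af\rangle-\rho\kappa\langle Bg\rangle\big)=\frac{p\rho}{\rho+\beta(1-\rho)}\big(\tilde\Delta\langle Af\rangle-\beta(1-\rho)\langle Bg\rangle\big)=0.$$

*The $A$-weights track their counts.* At time $w$, define

$$\hat A(\phi,m)=\frac1{A(\phi,m)}\exp\Big(\frac{pt}{1+t}H^\phi([0,w])-\frac{qMt}{1-t}W^\phi([0,w])\Big).$$

At a calibration point, $\hat A$ is either unchanged or multiplied by $e^{pt/(1+t)}/(1+pt)\le1$. At a reference point it is multiplied by $\chi=(1-qt\,h_\phi\tilde\Delta)^{-1}$, and

$$\chi-1\le\frac{qt}{1-t}h_\phi\tilde\Delta.$$

Comparison with the Poisson exponential martingale shows that $\hat A$ is a supermartingale.

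*The $B$-weights track their counts.* Define

$$\hat B(\phi,r)=\frac{(1-\beta)^{pU^\phi([r/M,w])}}{B(\phi,r)}\exp\Big(\frac{qM\beta}{1+\beta}V^\phi([r/M,w])\Big).$$

A calibration point with $g=0$ leaves $\hat B$ unchanged. If $g=1$, the expected multiplier is

$$\frac{\rho}{1-p\kappa}+(1-\rho)(1-\beta)^p\le1+\frac{p\rho\kappa}{1-\kappa}-p\beta(1-\rho)=1,$$

because $\kappa/(1-\kappa)=\beta(1-\rho)/\rho$. At a reference point the multiplier is $\chi=(1+q\beta(1-\rho)g)^{-1}$, and

$$1-\chi\ge\frac{q\beta}{1+\beta}(1-\rho)g.$$

Hence $\hat B$ is also a supermartingale.

*Change of measure.* The sum over all levels of $\langle A\rangle+\langle B\rangle+\langle\hat A\rangle+\langle\hat B\rangle$ is a nonnegative supermartingale starting at $4J$. By Ville's inequality, with probability at least $1-\delta/4$ it never exceeds $16J/\delta$.

On this event, for all $j,m,r$ and at all times, each of $A,B,\hat A,\hat B$ has $\bar P$-average at most $16J^2(M+1)/\delta$. By Donsker–Varadhan and (7), each of their logarithms has $\bar Q$-average at most $K$.

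Add the bounds for $\log A$ and $\log\hat A$ just before time $w$, and do the same for $\log B$ and $\log\hat B$. Using $qM=p\lambda_j$ and $\log(1-\beta)\ge-\beta/(1-\beta)$, we obtain

$$\frac{pt}{1+t}H-\frac{p\lambda_jt}{1-t}W\le2K,\qquad \frac{p\lambda_j\beta}{1+\beta}V-\frac{p\beta}{1-\beta}U\le2K.$$

Since $(1+t_m)/(1-t_m)=e^{\gamma m}$, these imply (8) and (9). ∎

**Proof of Theorem 2.** The number of examples at level $0$ is $\mathrm{Bin}(N,1/N)$. Its exponential has mean at most $e^{e-1}$, so it is at most $2+\log(4/\delta)\le K$ with probability at least $1-\delta/4$. Work on this event and on the events of Lemmas 2 and 3. Including the truncation of the Poisson process, the total failure probability is at most $\delta$.

Put

$$E_1=4K\Big(J+\frac{1+\log J}{\gamma}\Big),\qquad E_0=K+E_1+\frac{4K}{\beta}.$$

We have $J=O(\Lambda/\eta)$, $\log J=O(\Lambda)$ and $1/\beta=O(\Lambda/\eta)$. We can therefore choose $c_0$ so that $4E_0\le\mathcal E(Q)$.

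Fix $k$ and $\Pi$ satisfying the hypothesis of (3), and write $C=\hat C_k$. Define

$$v=\nu(h),\qquad v_-=\int_{C^c}h\,d\bar\nu,\qquad v_+=\int_C(1-h)\,d\bar\nu,$$

$$H=\sum_{\omega_i\notin C}h(z_i),\qquad U=\sum_{\omega_i\in C}(1-h(z_i)).$$

Then $\mathcal L_{\rm eff}(C)=v-v_-+v_+$. Exactly $k-1$ examples lie outside $C$, so $k-1=H-U+\sum_i(1-h(z_i))$. By (7) and the hypothesis on $k$,

$$H-U\ge E_0.\tag{10}$$

Write $\hat S_{(k)}=n+w$ with $n$ an integer and $w\in[0,1)$. Then

$$C=\{u<w,\ \ell>n\}\cup\{u\ge w,\ \ell>n-1\}.$$

Since $k>K$, we have $n\ge1$.

*Case $n\le J$.* Apply (8) to each $j\le n$ with $m=n+1-j$. Use the interval $[0,1)$ for $j<n$ and $[0,w)$ for $j=n$. By (6), the corresponding $W_j$ sum to at most $v_-+\beta v\log N$. Also $1/p_j\le1+\lambda_n/M$ and $1/t_m\le1+2/(\gamma m)$. Adding the examples of level $0$ gives

$$H\le K+\lambda_{n+1}(v_-+\beta v\log N)+E_1\Big(1+\frac{\lambda_n}M\Big).\tag{11}$$

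Next apply (9) at level $n$ on $[0,w)$, and at level $n-1$ on $[\lceil Mw\rceil/M,1)$. When $n=1$ the second inequality holds trivially, since $\lambda_0V_0\le1$. The omitted time interval has length at most $1/M$, so

$$U\ge c_\beta\lambda_{n-1}\Big(v_+-\frac1M\Big)-\frac{4K}\beta\Big(1+\frac{\lambda_n}M\Big).\tag{12}$$

Combining (10), (11) and (12),

$$c_\beta\lambda_{n-1}\Big(v_+-\frac1M\Big)\le\lambda_{n+1}(v_-+\beta v\log N)+\frac{\lambda_nE_0}{M}.$$

Let $\Gamma=e^{2\gamma}/c_\beta\ge1$. Since $\log(1/c_\beta)\le3\beta$,

$$\Gamma(1+\beta\log N)\le e^{2\gamma+\beta(3+\log N)}=e^{\eta/2}\le1+\eta.$$

In particular $\Gamma\le2$, so $v_+\le\Gamma(v_-+\beta v\log N)+3E_0/M$. As $v_-\le v$, we conclude that

$$\mathcal L_{\rm eff}(C)\le(1+\eta)v+\frac{3E_0}M.\tag{13}$$

*Case $n=J+1$.* Here $C\subseteq\{\ell>J\}$, so $v_+\le V_J([0,1))$. Apply (9) at level $J$, using $U_J\le N$, $\lambda_J\ge NM$ and $p_J=M/\lambda_J$. This gives

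$$v_+\le\frac{1+2K/\beta}{c_\beta M}\le\frac{3E_0}M,$$

so (13) holds again.

By Lemma 2 and $8K\le E_0$, inequality (13) yields $\mathcal L_{\rm eff}(C)\le(1+\eta)\mathcal L_{\rm eff}(\Pi)+4E_0/M$. This proves (3). ∎

**Proof of Corollary 2.1.** Theorem 1 gives $\mathbb P(\mathcal L_{\rm cov}(\hat C_k)>\alpha)=\mathbb P(\mathrm{Bin}(N,\alpha)<k)$, which proves the coverage claim. Part (a) follows from Theorem 2 and $\mathrm{miss}(\Pi_{Q,k'})\le k'-1$.

For (b), put $L=\log(1/\delta)$. The existence of $\Pi$ implies $\alpha N\ge3\sqrt{\alpha NL}$. The Chernoff bound then gives $k_{\alpha,\delta}>\alpha N-\sqrt{2\alpha NL}$. The quantity $\mathrm{miss}(\Pi)$ is a sum of $N$ independent $[0,1]$-valued variables. By Bernstein's inequality, with probability at least $1-\delta$,

$$\mathrm{miss}(\Pi)\le\alpha N-3\sqrt{\alpha NL}-2\mathcal E(Q)+\sqrt{2\alpha NL}+L<k_{\alpha,\delta}-\mathcal E(Q),$$

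where we used $L\le\mathcal E(Q)$. Now apply Theorem 2. ∎

### A.3 Lower bounds

**Proof of Theorem 3.** Let $\mathcal Y=\{\circ,*\}\cup(\{1,\dots,d\}\times\{\pm1\})$, with

$$\mu(\circ)=0,\qquad \mu(i,\pm1)=v/d,\qquad \mu(*)=1-2v.$$

For $\sigma\in\{\pm1\}^d$, let $h_\sigma=\{\circ\}\cup\{(i,\sigma_i):i\le d\}$ and $s(y;\sigma)=\mathbf 1\{y\notin h_\sigma\}$. Since $\alpha\ge\sqrt{\alpha d/N}$, we may assume $\varepsilon\le\alpha/2$.

Put $\zeta_0=\sqrt{d/(12\alpha N)}<1/2$. For $\zeta\in[\zeta_0,1/2]$, set $\pi=d/(48N\zeta^2)$, so that $1/(12N)\le\pi\le\alpha/4$. Define

$$\mathcal D_\sigma(i,\pm\sigma_i)=\frac{\pi(1\pm\zeta)}d,\qquad \mathcal D_\sigma(*)=\alpha-\varepsilon-\pi(1-\zeta),$$

and put the remaining mass on $\circ$. All masses are nonnegative, and $h_\sigma$ has miscoverage exactly $\alpha-\varepsilon$ under $\mathcal D_\sigma$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then

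$$\mathrm{KL}(\mathcal D_\sigma^N\Vert\mathcal D_{\sigma'}^N)=\frac{2N\pi\zeta}{d}\log\frac{1+\zeta}{1-\zeta}\le\frac{6N\pi\zeta^2}d=\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. For any estimator $a\in[0,1]^d$, let

$$\mathrm{err}=\frac1d\sum_i\big|a_i-\mathbf 1\{\sigma_i=1\}\big|.$$

As in Assouad's argument, pair each $\sigma$ with its neighbor in coordinate $i$. The two expected errors in that coordinate sum to at least $3/4$. Hence some $\sigma$ has $\mathbb E\,\mathrm{err}\ge3/8$, and thus $\mathbb P(\mathrm{err}>1/8)\ge2/7>1/4$. For this $\sigma$, with positive probability the procedure succeeds and $\mathrm{err}>1/8$.

(a) Let $b(y)$ be the probability that the returned predictor includes $y$, and take $a_i=b(i,1)$. With $\lambda=\pi/v$,

$$\mathcal L_{\rm cov}+\lambda\mathcal L_{\rm eff}-(\alpha-\varepsilon+\pi)=\sum_y\big(b(y)-\mathbf 1\{y\in h_\sigma\}\big)\big(\lambda\mu(y)-\mathcal D_\sigma(y)\big).$$

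Every summand is nonnegative; for $y=*$ this uses $\lambda\mu(*)>1$. The summands at the labels $(i,1)$ total $\pi\zeta\,\mathrm{err}$. On success the left side is at most $\varepsilon+\eta\pi$. Therefore $\varepsilon+\eta\pi>\pi\zeta/8$. Choosing $\zeta=\max\{16\eta,\zeta_0\}$ gives

$$\varepsilon>\frac{\pi\zeta}{16}=\frac{d}{768N\zeta},$$

which proves (a).

(b) A benchmark is a mixture of $\emptyset$, $\mathcal Y$ and the sets $h_{\sigma'}$. On success its size is at most $2v$, so its weight on $\mathcal Y$ is at most $2v$. Move all weight on $\emptyset$ and $\mathcal Y$ to one fixed $h_{\sigma'}$. On success, this raises miscoverage by at most $2v$.

Let $a_i$ be the probability that $\sigma'_i=1$ under the modified mixture. Its miscoverage is exactly $\alpha-\varepsilon+2\pi\zeta\,\mathrm{err}$. Therefore $\varepsilon+2v>\pi\zeta/4$. Since $\pi\zeta\ge1/(24N)$, we have $2v\le\pi\zeta/8$. Taking $\zeta=\zeta_0$ gives

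$$\varepsilon>\frac{\pi\zeta_0}8=\frac1{32}\sqrt{\frac{\alpha d}{12N}},$$

which proves (b). ∎
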